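# The Limits of Smoothing for Regression with Structured Penalties: A Tight Matrix-Vector Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression with a penalty $\Omega(\beta)=\max_{\alpha\in\mathcal Q}\alpha^TC\beta$, where the convex set $\mathcal Q$ is known and the matrix $C$ is accessed through products with $C$ and $C^T$. Smoothing uses this structure to replace the $O(1/\epsilon^2)$ rate of the subgradient method by $O(1/\epsilon)$, but its constant can be much larger than the Lipschitz constant $M$ of $\Omega$. We prove that, measured against $M$, the structure gives no speedup in the worst case. For every small $\epsilon$ we construct a polytope $\mathcal Q$ for which every randomized method needs $\Omega(1/\epsilon^2)$ rounds of products, although the loss is least squares, the penalty is a norm with $M\le2$, and the solution lies in the unit ball. This holds with unlimited computation and any prescribed polynomial number of products per round. The polytope can be chosen either to have polynomial dimension and polynomial-time projections, or to be described by an explicit linear program of size $\exp(O(\log^2(1/\epsilon)))$. In contrast, if $\mathcal Q$ is a linear image of an intersection of $S$ centered ellipsoidal constraints and the solution has norm at most $R$, we give a method whose error due to the penalty is $O(MR\log(ST)/T)$ after $T$ iterations.

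**Keywords:** structured penalties, smoothing, proximal-gradient method, matrix-vector complexity, lower bounds

## 1 Introduction

Non-smooth penalties are a standard way to express prior knowledge in high-dimensional regression. Many of them, including overlapping group norms and fusion penalties, can be written as $\Omega(\beta)=\max_{\alpha\in\mathcal Q}\alpha^TC\beta$ for a tractable set $\mathcal Q$. Chen et al. [4] used this representation to apply Nesterov's smoothing [20] to overlapping groups. Their method multiplies by $C$ and $C^T$, projects onto $\mathcal Q$, and reaches accuracy $\epsilon$ in $O(1/\epsilon)$ iterations, where the subgradient method needs $O(1/\epsilon^2)$. Primal-dual methods [3, 5] obtain the same rate from the same operations.

A difficulty with this comparison is that the two rates have different constants. If $\Omega$ is $M$-Lipschitz and the solution has norm at most $R$, the penalty costs a subgradient method $O((MR/\epsilon)^2)$ iterations. It costs a smoothing method $O(\sqrt D\|C\|R/\epsilon)$, where $D$ is the range of a strongly convex function on $\mathcal Q$. For a Euclidean ball or a simplex, $\sqrt D\|C\|$ can be made comparable to $M$ up to a logarithmic factor [20]. For other sets it can be far larger. One may hope that a better prox-function, or a preconditioner learned during the run, always removes the discrepancy when $\mathcal Q$ is tractable.

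Earlier lower bounds leave this possibility open. Nemirovsky [18] and Ouyang and Xu [21] proved bounds of order $1/\epsilon$. For the simplex, the complexity is $\epsilon^{-2/3}$ up to logarithmic factors [12, 13, 23]. Bounds of order $1/\epsilon^2$ are known for black-box functions [19], and for an oracle that returns $C\beta$ and single rows of $C$ but no general product $C^T\alpha$ [13]. Neither model allows smoothing.

In this paper, we show that the worst-case complexity with products on both sides is $\Theta(1/\epsilon^2)$ when $M$, $R$ and the smoothness of the loss are bounded by constants. The lower bound has the following features:

(a) It applies to randomized methods that know $\mathcal Q$ completely and have unlimited computation.

(b) It counts rounds, each of which may contain a prescribed polynomial number of products.

(c) It holds for a polytope of polynomial dimension on which projection takes polynomial time.

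(d) It also holds for a linear program of quasi-polynomial size, which comes from a finite-horizon Markov decision process (MDP). Hence factors polylogarithmic in the size of the program cannot improve the exponent 2.

As usual in oracle complexity, the hard instance depends on $\epsilon$. We complement the lower bound with a method that attains the quadratic speedup, up to a logarithm, whenever $\mathcal Q$ is described by *centered* ellipsoidal constraints. This class contains the penalties of [4].

The lower bound combines several known tools. The hidden chain of nearly orthogonal vectors and the round-by-round argument come from black-box lower bounds [2, 19], and a telescoping sum of rank-one matrices appears in [13]. We build $\mathcal Q$ from list decoding [9] or from the sum-check protocol [15], applied in stages as in [7]. Our treatment of adaptive products with a Gaussian matrix follows [22].

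Section 2 presents the lower bound, Section 3 presents the method for centered constraints, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Lower Bound for Regression with a Structured Penalty

For a compact convex set $\mathcal Q\subset\mathbb R^m$ and a matrix $C\in\mathbb R^{m\times J}$, we study

$$\min_{\beta\in\mathbb R^J}f(\beta)\equiv\tfrac12\|\mathbf y-\mathbf X\beta\|^2+\Omega(\beta),\qquad \Omega(\beta)=\max_{\alpha\in\mathcal Q}\alpha^TC\beta. \tag{1}$$

Vector norms are Euclidean, and $\beta^*$ denotes a minimizer.

A *method of width $q$* knows $\mathbf X$, $\mathbf y$ and $\mathcal Q$. In each round it submits at most $q$ vectors $\beta\in\mathbb R^J$ (right queries) and at most $q$ vectors $\alpha\in\mathbb R^m$ (left queries). It receives the exact products $C\beta$ and $C^T\alpha$. Its queries and its output $\widehat\beta$ are arbitrary measurable functions of earlier answers and of its own randomness.

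**Theorem 1.** *Let $0<\epsilon\le1/16$, let $q\ge1$ be an integer, and put $k=\lfloor1/(256\epsilon^2)\rfloor$. There are a centrally symmetric polytope $\mathcal Q$, data $\mathbf y$ and $\mathbf X=\sqrt\lambda I$ with $0<\lambda\le1$, and a distribution of matrices $C$ with the following properties. Almost surely, $\Omega$ is a 2-Lipschitz norm and $\|\beta^*\|\le1$. Every method of width $q$ that uses fewer than $k$ rounds satisfies*

$$\Pr\big[f(\widehat\beta)-f(\beta^*)\le\epsilon\big]\le1/20 .$$

*The polytope can be chosen in either of two ways:*

*(a) $m$ and $J$ are $(q/\epsilon)^{O(1)}$. Linear optimization over $\mathcal Q$, and projection onto it to any given accuracy, take polynomial time.*

*(b) $\mathcal Q$ is a linear image of the feasible set of an explicit linear program with $\exp(O(\log^2(q/\epsilon)))$ variables and constraints.*

The set $\mathcal Q$ will describe the ways of spelling out a secret with $k$ parts. The slope of $\Omega$ at a dual point will record how many initial parts that point has right. A method needs the last slope, and it can learn at most one new part in each round.

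### 2.1 Construction of the Dual Set

Set $d=2^{26}k^5q$ and $\eta=1/(256k^3)$. Let $\mathbb F$ be a field of prime order $p\in[d^5,2d^5]$. We use a list of monomials $\pi_1,\pi_2,\dots$ in $\nu$ variables.

- In case (a), $\nu=1$ and $\pi_l=Z^{l-1}$.
- In case (b), $\nu=\lceil\log_4(kd)\rceil$. The list contains the $4^\nu$ monomials of degree at most 3 in each variable, ordered by total degree.

We have $\nu\le1+\log_2d$ and $d\ge2^{26}$. Hence, in both cases, $\pi_1,\dots,\pi_d$ include all monomials of total degree at most 3, the monomials $\pi_1,\dots,\pi_{kd}$ have total degree at most $kd$, and $4\nu+2\le d$. Put $n=p^\nu$.

A *secret* is a sequence $s=(s_1,\dots,s_k)$ with $s_j\in\mathbb F^d$. We encode its first $j$ parts by a polynomial and by the indicator of that polynomial's graph:

$$P_j^s=\sum_{i=1}^j\sum_{l=1}^d s_{il}\,\pi_{(j-i)d+l},\qquad \phi_j^s(r,a)=\mathbf 1\{a=P_j^s(r)\},\quad (r,a)\in\mathbb F^\nu\times\mathbb F .$$

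**Example.** In case (a), $P_j^s=s_{j1}+s_{j2}Z+\dots+s_{jd}Z^{d-1}+Z^dP_{j-1}^s$, with $P_0^s=0$. Each polynomial stores the previous one and adds $d$ new coefficients.

Let $\mathcal B$ be the set of $\alpha=(\alpha_1,\dots,\alpha_k)\ge0$, with $\alpha_j\in\mathbb R^{np}$, such that $\sum_a\alpha_j(r,a)\le1/n$ for all $j$ and $r$. The number $\langle\phi^s_j,\alpha_j\rangle\in[0,1]$ measures the agreement of $\alpha$ with the first $j$ parts of $s$. We need a tractable subset of $\mathcal B$ on which lost agreement cannot be regained.

**Lemma 1.** *In each case there is a polytope $\mathcal A\subset\mathcal B$ that contains $\alpha^s\equiv(\phi_1^s,\dots,\phi_k^s)/n$ for every $s$ and satisfies*

$$\langle\phi_j^s,\alpha_j\rangle\le\langle\phi_{j-1}^s,\alpha_{j-1}\rangle+\eta\qquad\text{for all }\alpha\in\mathcal A,\text{ all }s,\text{ and }2\le j\le k. \tag{2}$$

*The polytope $\mathcal Q=\operatorname{conv}\{\pm(1,\alpha):\alpha\in\mathcal A\}$ has property (a) or (b) of Theorem 1, respectively.*

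### 2.2 Construction of the Matrix

Let $J=n+1$ and write $\beta=(\beta_0,x)$ with $x\in\mathbb R^n$. Set

$$\lambda=\frac1{4\sqrt k},\qquad\delta=\frac\lambda{16},\qquad\sigma=\frac{\delta}{8k\sqrt{\ln p}},\qquad \mathbf y=\sqrt\lambda\,(1,0,\dots,0)^T .$$

Independently draw a uniform secret $s$, uniform unit vectors $v_0,\dots,v_k\in\mathbb R^n$, and standard Gaussian matrices $G_1,\dots,G_k\in\mathbb R^{np\times n}$. With $u_j=\phi_j^s-\frac1p\mathbf 1$, define

$$C\beta=(\lambda\beta_0+v_0^Tx,\ C_1x,\dots,C_kx),\qquad C_j=u_j(v_j-v_{j-1})^T+\sigma G_j. \tag{3}$$

On $\mathcal A$, inequality (2) makes the rank-one terms telescope, up to a small error, to a convex combination of $v_0,\dots,v_k$. This keeps the Lipschitz constant bounded however large $k$ is.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $0.99$ on which $\Omega$ is a 2-Lipschitz norm, $\|\beta^*\|\le1$, and*

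$$|v_k^Tx|\le\delta\|x\|\quad\Longrightarrow\quad f(\beta_0,x)-f(\beta^*)>\lambda/4\ge\epsilon .$$

### 2.3 Number of Rounds

Without the noise in (3), one random right query would expose the whole secret. We now show that the noise prevents this.

We strengthen the method by revealing $v_0$ and by answering each query separately for each block $C_j$. Each block then receives at most $kq$ queries from each side. A *noisy oracle* for a matrix $A$ accepts unit vectors and returns $Ax+\sigma g$ or $A^T\alpha+\sigma g$, with a fresh standard Gaussian vector $g$ each time.

**Lemma 3.** *A method that uses exact products with matrices $A_j+\sigma G_j$ can be simulated using noisy oracles for the $A_j$, with no more rounds or queries. For all fixed $A_j$, the output has the same distribution.*

*Proof.* In each block, orthonormalize the queries on each side and drop the dependent ones. This uses no answers from the current round. Process the queries in order, and let $U$ and $V$ be the spans of the earlier left and right queries to the block. By induction, conditionally on the past, the compression of $G_j$ to $U^\perp\times V^\perp$ is standard Gaussian, independently across blocks. For a new unit vector $x\perp V$, the component of the answer in $U$ is already known. Its component in $U^\perp$ has the law of the projection of $A_jx+\sigma g$, and is independent of the compression that remains. Left queries are symmetric. □

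The next lemma says that a block looks like pure noise until the right queries align with its hidden direction. Put

$$\rho=\frac{128k^2q}{n},\qquad\Lambda=\frac{n\rho}{\sigma^2}=\frac d2\ln p .$$

**Lemma 4.** *Fix $s_1,\dots,s_{j-1}$ and a vector $w$ with $\|w\|\le2$, and let $s_j$ be uniform. Consider an adaptive strategy that may know these fixed quantities and makes at most $kq$ noisy queries from each side. Suppose that its right queries always satisfy $\sum_i(w^Tx_i)^2\le\rho$. Then its transcripts for $A=u_jw^T$ and for $A=0$ have total variation distance at most*

$$(\Lambda^3/p)^{1/4}\le1/(100k).$$

Theorem 1 follows by switching on the blocks one at a time. While the transcript is nearly independent of $v_{j-1}$ and $v_j$, the right queries meet the condition of Lemma 4, so block $j$ stays hidden for another round.

In case (b), the coordinates of $\mathcal A$ are probabilities of events in an MDP. The same proof therefore gives a lower bound for optimizing a linear reward model, as is done in apprenticeship learning [1].

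**Corollary 1.** *For $\epsilon,q,k$ as in Theorem 1, there are a known finite-horizon MDP of size $\exp(O(\log^2(q/\epsilon)))$ and a random linear map from parameters $x$ to rewards such that the optimal value is 2-Lipschitz in $x$. A method of width $q$ that accesses this map by fewer than $k$ rounds of products finds an $\epsilon$-minimizer of the optimal value over $\|x\|\le1$ with probability at most $1/20$.*

**Remarks (Tightness).** A subgradient of $\Omega$ costs two rounds of width one. For any $\mathcal Q$ and any $L$-smooth convex loss, $O(1+R\sqrt{L/\epsilon}+(MR/\epsilon)^2)$ rounds therefore suffice [14]. Theorem 1 matches this up to a constant factor. It is consistent with the $O(1/\epsilon)$ bounds of [4, 20], because $\sqrt D\|C\|$ grows along our family of instances.

## 3 Proximal-Gradient Method for Penalties with Centered Constraints

The polytope of Theorem 1(b) is symmetric, but the linear program that describes it is not. We now show that this distinction matters. Suppose that

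$$\mathcal Q=\{E\alpha:\ \|B_i\alpha\|\le1,\ i=1,\dots,S\},\qquad\textstyle\sum_iB_i^TB_i\succ0, \tag{4}$$

for known matrices $E$ and $B_i$. Such sets are ellitopes in the terminology of [11]. They include the product of balls used in [4], the dual ball of the latent group lasso [10], and every linear image of a polytope with $2S$ facets that is symmetric about the origin. Replacing $C$ by $E^TC$, we may assume $E=I$.

We give each constraint its own smoothing parameter $\mu_i$ and learn these parameters from the products. Write $H(\mu)=\sum_i\mu_iB_i^TB_i$. The loss $\ell$ may be any convex function with an $L$-Lipschitz gradient.

---

**Algorithm 1** Proximal-Gradient Method with Learned Smoothing Parameters

**Input:** $L$, bounds $M,R>0$, and the number of iterations $T$.

**Initialization:** Set $\beta^0=z^0=0$, $\mu^0_i=MR/S$, $\Phi_0(\alpha)=-\frac12\alpha^TH(\mu^0)\alpha$, and $\gamma=2L+9MT\ln(3ST)/R$.

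**Iterate** for $t=1,\dots,T$:

1. Compute $\alpha^t=\arg\max_{\alpha\in\mathcal Q}\ \Phi_{t-1}(\alpha)+t\,\alpha^TCz^{t-1}$.
2. Set $w^t=\frac{t-1}{t+1}\beta^{t-1}+\frac2{t+1}z^{t-1}$. Let $z^t$ be the projection of $z^{t-1}-\frac t\gamma(\nabla\ell(w^t)+C^T\alpha^t)$ onto $\{\|z\|\le R\}$.
3. Set $\beta^t=\frac{t-1}{t+1}\beta^{t-1}+\frac2{t+1}z^t$ and $e^t=tC(z^t-z^{t-1})$.
4. Compute $\mu^t=\arg\min_{\mu>0}\ \langle e^t,H(\mu)^{-1}e^t\rangle+\sum_i(\mu_i-\mu_i^{t-1}\ln\mu_i)$.
5. Set $\Phi_t(\alpha)=\Phi_{t-1}(\alpha)+t\,\alpha^TCz^t-\frac12(\alpha-\alpha^t)^TH(\mu^t-\mu^{t-1})(\alpha-\alpha^t)$.

**Output:** the last iterate $\widehat\beta$ of the sequence $\beta^t$.

---

**Theorem 2.** *Let $\mathcal Q$ have the form (4), let $\Omega$ be $M$-Lipschitz, and let $f=\ell+\Omega$ have a minimizer with $\|\beta^*\|\le R$. Then Algorithm 1 uses $2T$ rounds of width one and satisfies*

$$f(\widehat\beta)-f(\beta^*)\le\frac{2LR^2}{T^2}+\frac{21MR\ln(3ST)}T .$$

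The algorithm combines an accelerated primal-dual step [5] with adaptive optimistic regularization [16]. Step 4 makes the total increase in $\mu$ equal to the accumulated prediction cost. We bound this cost by a Gaussian average, in the spirit of [6], and use the randomization argument of [17] for ellipsoids with a common center. Centering is needed because the proof forms signed combinations of dual vectors.

**Remarks (Time complexity).** Steps 1 and 4 are convex programs that need no further access to $C$. For a product of balls, Step 1 is a blockwise projection and Step 4 reads $\mu_g^t=\frac12\big(\mu_g^{t-1}+\sqrt{(\mu_g^{t-1})^2+4\|e_g^t\|^2}\big)$. An iteration then has the same order of cost as in [4]. For general sets (4), these steps need an inner solver, and Theorem 2 assumes that they are solved exactly.

## 4 Conclusions

We showed that a tractable representation $\max_{\alpha\in\mathcal Q}\alpha^TC\beta$ does not by itself make a penalty easier than a black box, when $C$ is accessed through products. Centered ellipsoidal constraints always permit a quadratic speedup up to a logarithm, while general linear constraints may permit none. We do not know whether the linear program in Theorem 1(b) can be made polynomial in size. The lower bound does not cover methods that read all of $C$, and it does not settle the question in [4] of an $O(1/\sqrt\epsilon)$ rate for overlapping groups.

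## Appendix

### A.1 Proof of Lemma 1

**Case (a).** Let $\mathcal A$ be the subset of $\mathcal B$ defined by (2). To see that $\alpha^{s'}\in\mathcal A$, fix $s$ and $j$. If $s$ and $s'$ share their first $j-1$ parts, the right side of (2) exceeds 1. Otherwise $P_j^s\ne P_j^{s'}$, and the left side is at most $kd/p\le\eta$.

For separation we use the following result [9]. Given $N$ distinct points of $\mathbb F^2$, all polynomials of degree at most $\Delta$ whose graphs contain more than $\sqrt{\Delta N}$ of the points can be listed in time polynomial in $N$, $\Delta$ and $p$.

Membership in $\mathcal B$ is checked directly. Given $\alpha\in\mathcal B$ and $j$, call $(r,a)$ *heavy* if $\alpha_j(r,a)\ge\eta/(2p)$. There are at most $2p/\eta$ heavy points. A violated inequality (2) has $\langle\phi_j^s,\alpha_j\rangle>\eta$. The other points contribute at most $\eta/2$ to this sum, and each heavy point contributes at most $1/p$. So the graph of $P_j^s$ contains more than $\eta p/2$ heavy points.

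Since $p\ge8kd/\eta^3$, we have $\eta p/2\ge\sqrt{kd\cdot2p/\eta}$, and we can list all candidates for $P_j^s$. Each candidate of degree less than $jd$ determines $s_1,\dots,s_j$, so its inequality can be checked. The equivalence of separation and optimization [8] now gives polynomial-time linear optimization over $\mathcal A$, hence over $\mathcal Q$, and hence approximate projection onto $\mathcal Q$. Finally, $m=1+kp^2$ and $J=1+p$.

**Case (b).** Let $\mathcal P$ be the span of all the listed monomials and let $\mathbb I=\{0,1,2,3\}\subset\mathbb F$. Let $\mathrm{Sh}$ be the linear map on $\mathcal P$ that sends $\pi_l$ to $\pi_{l-d}$ for $l>d$ and to 0 otherwise. Then $\mathrm{Sh}\,P_j^s=P_{j-1}^s$. Evaluation on $\mathbb I^\nu$ is a linear bijection from $\mathcal P$ to $\mathbb F^{\mathbb I^\nu}$. Hence for each $r\in\mathbb F^\nu$ there is $W_r\in\mathcal P$ with

$$(\mathrm{Sh}\,P)(r)=\sum_{h\in\mathbb I^\nu}W_r(h)P(h)\qquad\text{for all }P\in\mathcal P .$$

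We define an MDP with $k$ stages. Stage $j$ starts from a pair $(r,a)$, with $(0,0)$ in stage 1, and sets $c=a$.

1. For $i=1,\dots,\nu$, the controller chooses a univariate polynomial $g_i$ of degree at most 6 with $\sum_{h\in\mathbb I}g_i(h)=c$. Then $r_i'$ is drawn uniformly from $\mathbb F$, and $c$ becomes $g_i(r_i')$.
2. The controller chooses $a'$ with $W_r(r')a'=c$. We say that it *plays* $(r',a')$, and the next stage starts from this pair.

The controller may stop at any time, and it must stop if it has no other action. A state records only $j,i,r,c$ and the part of $r'$ drawn so far. There are at most $p^{2\nu+9}=\exp(O(\log^2(q/\epsilon)))$ state-action pairs.

For a policy, let $\alpha_j(r',a')$ be the probability of playing $(r',a')$ in stage $j$. Let $\mathcal A$ be the set of these vectors over all randomized policies. It is a linear image of the polytope of state-action frequencies, which is defined by nonnegativity and flow conservation. Two scaled copies of that polytope describe $\mathcal Q$. Since $r'$ is uniform, $\mathcal A\subset\mathcal B$.

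Fix $s$ and define

$$g_i^*(Z)=\sum_{h\in\mathbb I^{\nu-i}}(W_rP_j^s)(r'_1,\dots,r'_{i-1},Z,h).$$

The policy that always chooses $g_i^*$ and $a'=P_j^s(r')$ is feasible and yields $\alpha^s$.

Now take any policy, and suppose that stage $j$ starts with $a\ne P_{j-1}^s(r)$. Then initially $c\ne\sum_hg_1^*(h)$. Whenever $c\ne\sum_hg_i^*(h)$, we have $g_i\ne g_i^*$, so $g_i(r_i')\neq g_i^*(r_i')$ except with probability $6/p$. Thus, except with probability $6\nu/p\le\eta$, the controller stops or the final $c$ differs from $W_r(r')P_j^s(r')$. In either event it does not play a point on the graph of $P_j^s$. This proves (2). □

### A.2 Proof of Lemma 2

By (3), $\Omega(\beta)=\max_{\alpha\in\mathcal A}|\lambda\beta_0+g(\alpha)^Tx|$, where

$$g(\alpha)=v_0+\sum_{j=1}^k\langle u_j,\alpha_j\rangle(v_j-v_{j-1})+\sigma\sum_{j=1}^kG_j^T\alpha_j .$$

Let $\mathcal E$ be the intersection of the following three events.

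(i) $|v_i^Tv_j|\le\delta/k$ for all $i\ne j$. By Chebyshev's inequality, this fails with probability at most $k^4/(n\delta^2)\le2^{12}k^5/p$.

(ii) $\|\sum_jG_j^T\alpha_j\|\le4k\sqrt{\ln p}$ for all $\alpha\in\mathcal B$. The set $\mathcal B$ has $(p+1)^{kn}$ vertices, each of squared norm at most $k/n$. Since $\mathbb E\exp(\chi_n^2/4)=2^{n/2}$, this fails with probability at most $(p+1)^{kn}2^{n/2}p^{-4kn}\le p^{-2}$.

(iii) $\Omega$ is a norm. The differences $\alpha^{s'}-\alpha^{s''}$ span a fixed space of dimension at least $n$, because the covariance of $\phi_1^s$ has rank $n(p-1)$ (see A.3). If $\Omega(\beta)=0$, the projection of $(C_1x,\dots,C_kx)$ onto this space vanishes. The Gaussian terms make this projection almost surely injective in $x$. So $x=0$, and then $\beta_0=0$.

Thus $\Pr[\mathcal E]\ge0.99$. Assume that $\mathcal E$ holds.

For $\alpha\in\mathcal A$, put $h_0=1$, $h_j=\langle\phi_j^s,\alpha_j\rangle$, and $\bar h_j=\min_{i\le j}h_i$. By (2), $0\le h_j-\bar h_j\le k\eta$. Also $0\le h_j-\langle u_j,\alpha_j\rangle\le1/p\le k\eta$. Hence $|\langle u_j,\alpha_j\rangle-\bar h_j|\le k\eta$. With $\bar h_{k+1}=0$, summation by parts gives

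$$\Big\|g(\alpha)-\sum_{j=0}^k(\bar h_j-\bar h_{j+1})v_j\Big\|\le2k^2\eta+\frac\delta2\le\delta. \tag{5}$$

The sum in (5) is a convex combination, and it equals $v_k$ when $\alpha=\alpha^s$. In particular, $\Omega$ has Lipschitz constant at most $\lambda+1+\delta\le2$. The minimizer is the image of a unit vector under the proximal map of $\Omega/\lambda$. This map is nonexpansive and fixes 0, so $\|\beta^*\|\le1$.

Let $x^\circ=-\lambda\sum_{j=0}^kv_j$. By (i),

$$\|x^\circ\|\le\tfrac12,\qquad|\lambda+v_j^Tx^\circ|\le\lambda\delta\quad\text{for all }j. \tag{6}$$

With (5), this gives $f(\beta^*)\le f(1,x^\circ)\le\lambda/8+\lambda\delta+\delta/2\le3\lambda/16$. If $|v_k^Tx|\le\delta\|x\|$, then using $\alpha=\alpha^s$ we obtain

$$f(\beta_0,x)\ge\frac\lambda2(\beta_0-1)^2+\lambda|\beta_0|+\frac\lambda2\|x\|^2-2\delta\|x\|\ge\frac\lambda2-\frac{2\delta^2}\lambda=\frac{63\lambda}{128}.$$

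The gap is at least $39\lambda/128>\lambda/4=1/(16\sqrt k)\ge\epsilon$. □

### A.3 Proof of Lemma 4

Our parameters satisfy $\ln^3p\le d$. It follows that $\Lambda kd\le p$ and $k^4\Lambda^3/p\le k^4/(8d)\le2^{-29}$. The latter gives the last inequality of the lemma. Write $u=u_j$ and $\tau=\rho/\sigma^2=\Lambda/n$.

**Moments.** The polynomial $P_j^s$ is a fixed polynomial plus a uniform element of the span of $\pi_1,\dots,\pi_d$. Polynomials of total degree at most 3 interpolate arbitrary values at any four points. Hence the values $P_j^s(r)$ are uniform and 4-wise independent.

It follows that $\mathbb Eu=0$ and $\Sigma\equiv\mathbb E\,uu^T=\Pi/p$, where $\Pi$ is the projection of rank $n(p-1)$ that centers each of the $n$ groups of $p$ coordinates. Moreover, $u^T\Sigma u=n(p-1)/p^2=\|\Sigma\|_F^2$ for every value of $u$. Let $u'$ be an independent copy of $u$, built from $s_j'$, and put $\kappa=u^Tu'$. Then

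$$\langle uu^T-\Sigma,\ u'u'^T-\Sigma\rangle=\kappa^2-\mathbb E\kappa^2 . \tag{7}$$

The variable $\kappa$ is a sum of $n$ centered, 4-wise independent Bernoulli$(1/p)$ variables. With $b=n/p\ge1$,

$$\mathbb E\kappa=0,\qquad\mathbb E\kappa^2\le b,\qquad\mathbb E\kappa^3\le b,\qquad\mathbb E\kappa^4\le4b^2 .$$

Always $|\kappa|\le n$. If $s_j\ne s_j'$, the two polynomials agree on at most a fraction $kd/p$ of the points, by the Schwartz–Zippel lemma. In that case $|\tau\kappa|\le\Lambda kd/p\le1$. Therefore

$$0\le e^{\tau\kappa}-1-\tau\kappa\le\tau^2\kappa^2+e^\Lambda\mathbf 1\{s_j=s_j'\}.$$

We have $\tau b=\Lambda/p\le1$ and $n^2e^\Lambda\Pr[s_j=s_j']=p^{2\nu-d/2}\le1/p$. Thus

$$\mathbb Ee^{\tau\kappa}-1\le\frac{2\Lambda}p,\qquad\mathbb E\big[e^{\tau\kappa}(\kappa^2-\mathbb E\kappa^2)\big]\le\tau b+4\tau^2b^2+\frac1p\le\frac{6\Lambda}p. \tag{8}$$

**Right queries.** Consider an intermediate oracle that answers right queries as for $A=uw^T$ and left queries as for $A=0$. Let $Y(t)=tu+\sigma B(t)$ for $0\le t\le\rho$, where $B$ is a standard Brownian motion in $\mathbb R^{np}$. Answer a right query with $c=w^Tx\neq0$ by $(Y(t+c^2)-Y(t))/c$, where $t$ is the time used so far. If $c=0$, use fresh noise. These answers have the correct conditional laws, and the time never exceeds $\rho$.

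The bridge $Y(t)-(t/\rho)Y(\rho)$ is independent of $(u,Y(\rho))$. So the intermediate transcript is a function of

$$z=\frac{Y(\rho)}{\sigma\sqrt\rho}=\sqrt\tau\,u+g$$

and of randomness independent of $(u,z)$. The transcript for $A=0$ is the same function with $z=g$.

Let $\mathcal L_u$ be the density of $N(\sqrt\tau u,I)$ with respect to $N(0,I)$. Then $\mathbb E_g[\mathcal L_u(g)\mathcal L_{u'}(g)]=e^{\tau\kappa}$. By (8), the $\chi^2$-divergence between the two laws of $z$ is at most $2\Lambda/p$. The two transcripts are thus within total variation distance $\sqrt{\Lambda/(2p)}$.

**Left queries.** Under the intermediate oracle, Bayes' rule, the Cauchy–Schwarz inequality, (7) and (8) give

$$\mathbb E\big\|\mathbb E[uu^T-\Sigma\mid z]\big\|_F=\mathbb E_g\big\|\mathbb E_u[\mathcal L_u(g)(uu^T-\Sigma)]\big\|_F\le\sqrt{6\Lambda/p}.$$

Each left query $\alpha$ is a unit vector that depends on $u$ only through $z$. Hence

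$$\mathbb E(u^T\alpha)^2\le1/p+\sqrt{6\Lambda/p}\le4\sqrt{\Lambda/p}.$$

Given $u$ and the past, the intermediate oracle and the oracle for $uw^T$ differ only by the mean $(u^T\alpha)w$ of each left answer. By the chain rule, the Kullback–Leibler divergence of the first transcript from the second is at most

$$kq\cdot\frac{\|w\|^2}{2\sigma^2}\cdot4\sqrt{\Lambda/p}\le\frac1{16}\sqrt{\Lambda^3/p},$$

where we used $kq/\sigma^2=\Lambda/(128k)$. By Pinsker's inequality and the triangle inequality, the distance in the lemma is at most $(32^{-1/2}+2^{-1/2})(\Lambda^3/p)^{1/4}\le(\Lambda^3/p)^{1/4}$. □

### A.4 Proofs of Theorem 1 and Corollary 1

First draw $C$ as in (3), without conditioning. We may assume that the method uses $k-1$ rounds and, by Lemma 3, that it queries noisy oracles.

For $0\le j\le k$, let *experiment $j$* use the matrices $A_i=u_i(v_i-v_{i-1})^T$ for $i\le j$ and $A_i=0$ for $i>j$. All of $v=(v_0,\dots,v_k)$ is drawn in every experiment, and experiment $k$ is the real one. Let $\mathcal T_t$ be the transcript of the first $t$ rounds, including $v_0$ and the method's randomness. Let $\theta_j$ be the total variation distance between the laws of $(\mathcal T_{j-1},v)$ in experiments $j-1$ and $j$. Then $\theta_1=0$.

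For $j\ge2$, put $w=v_j-v_{j-1}$. Let $\mathcal F$ be the event that the right queries to block $j$ in the first $j-1$ rounds satisfy $\sum_i(w^Tx_i)^2>\rho$. This event is determined by $(\mathcal T_{j-2},v)$. In experiment $j-2$ the transcript is independent of $w$, so Markov's inequality gives

$$\Pr\nolimits_{j-2}[\mathcal F]\le\frac{2kq}{n\rho}=\frac1{64k},\qquad\text{and hence}\qquad\Pr\nolimits_{j-1}[\mathcal F]\le\theta_{j-1}+\frac1{64k}.$$

Condition on $v$ and $s_1,\dots,s_{j-1}$, and halt the method just before any round that would cause $\mathcal F$. In experiments $j-1$ and $j$, the other blocks are the same and do not involve $s_j$. The halted method, together with these blocks, is therefore a strategy to which Lemma 4 applies. Outside $\mathcal F$ it agrees with the original method. For every event $\mathcal H$ determined by $(\mathcal T_{j-1},v)$,

$$\Pr\nolimits_{j-1}[\mathcal H]-\Pr\nolimits_j[\mathcal H]\le\Pr\nolimits_{j-1}[\mathcal F]+\Pr\nolimits_{j-1}[\mathcal H\setminus\mathcal F]-\Pr\nolimits_j[\mathcal H\setminus\mathcal F]\le\theta_{j-1}+\frac1{64k}+\frac1{100k}.$$

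Taking the supremum over $\mathcal H$ and iterating gives $\theta_k\le1/64+1/100$.

The output $(\widehat\beta_0,\widehat x)$ is a function of $\mathcal T_{k-1}$, which is independent of $v_k$ in experiment $k-1$. In the real experiment, therefore,

$$\Pr\big[|v_k^T\widehat x|>\delta\|\widehat x\|\big]\le\theta_k+\frac1{n\delta^2}<0.03 .$$

Now let the distribution of $C$ be (3) conditioned on $\mathcal E$. The probability above becomes at most $0.03/0.99<1/20$, and Lemma 2 proves Theorem 1.

For Corollary 1, use the MDP of A.1. Pay $v_0^Tx$ at the start, and pay $(C_jx)(r,a)$ when $(r,a)$ is played in stage $j$. The optimal value is $\max_{\alpha\in\mathcal A}g(\alpha)^Tx$, which is 2-Lipschitz by (5). By (5) and (6), its value at $2x^\circ$ is at most $-2\lambda+2\lambda\delta+\delta$. Its value at any point of the unit ball with $|v_k^Tx|\le\delta\|x\|$ is at least $-2\delta$. The difference exceeds $\lambda>\epsilon$, so the same probability bound applies. □

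### A.5 Proof of Theorem 2

The objective in Step 4 is strictly convex and tends to infinity when any $\mu_i$ tends to 0 or $\infty$. Its minimizer thus exists. With $\xi^t=H(\mu^t)^{-1}e^t$, stationarity gives

$$\mu_i^t-\mu_i^{t-1}=\mu_i^t\|B_i\xi^t\|^2\ge0 .$$

Let $W$ be the sum of the final smoothing parameters. Summing this identity, and using $1-1/a\le\ln a$, we obtain

$$W-MR=\sum_t\langle e^t,\xi^t\rangle,\qquad\sum_t\|B_i\xi^t\|^2\le\omega\equiv\ln\frac{SW}{MR}\quad\text{for all }i. \tag{9}$$

**Size of the parameters.** Put $\Delta^t=z^t-z^{t-1}$ and $V^2=\sum_t\|\Delta^t\|^2$. Let $g_t$ be independent standard normal variables and set $Y_i=B_i\sum_tg_t\xi^t$. By (9), $\mathbb E\|Y_i\|^2\le\omega$. If $\omega>0$, diagonalizing the covariance and applying Jensen's inequality gives $\mathbb E\exp(\|Y_i\|^2/(4\omega))\le\sqrt2$. In all cases, then, $\mathbb E\max_i\|Y_i\|^2\le4\omega\ln(2S)$.

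For all $\xi$ and $\beta$ we have $\xi^TC\beta\le M\|\beta\|\max_i\|B_i\xi\|$. Hence

$$W-MR=\mathbb E\Big\langle\sum_tg_t\xi^t,\ C\sum_tg_t\,t\Delta^t\Big\rangle\le2MTV\sqrt{\omega\ln(2S)} .$$

Let $a=W/(MR)\ge1$. Using $V\le2R\sqrt T$, $\omega\le Sa$ and $\ln(2S)\le S$, we get $a\le1+4ST^{3/2}\sqrt a$, so $a\le25S^2T^3$. Therefore $\omega\le3\ln(3ST)$ and

$$W\le MR+2\sqrt3\,MTV\ln(3ST). \tag{10}$$

**Dual error.** The function $\Phi_{t-1}$ has Hessian $-H(\mu^{t-1})$. By Steps 1 and 5, for all $\alpha\in\mathcal Q$,

$$\Phi_t(\alpha)\le\Phi_{t-1}(\alpha^t)+t\langle\alpha^t,Cz^t\rangle+\langle e^t,\alpha-\alpha^t\rangle-\tfrac12(\alpha-\alpha^t)^TH(\mu^t)(\alpha-\alpha^t).$$

The last two terms sum to at most $\frac12\langle e^t,\xi^t\rangle$. Also $\max_{\mathcal Q}\Phi_0=0$, and the quadratic terms subtracted in $\Phi_T$ total at most $2W$ on $\mathcal Q$. Put $a_t=t(t+1)/2$, so that $a_T\widehat\beta=\sum_ttz^t$, and put $K=9MT\ln(3ST)$. Summing over $t$ and using (9) and (10) gives

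$$a_T\Omega(\widehat\beta)-\sum_tt\langle\alpha^t,Cz^t\rangle\le\tfrac52W\le\tfrac52MR+KV. \tag{11}$$

**Primal error.** We have $\beta^t-w^t=(t/a_t)\Delta^t$ and $t^2/a_t\le2$. Smoothness and convexity of $\ell$ give

$$a_t\ell(\beta^t)\le a_{t-1}\ell(\beta^{t-1})+t\ell(\beta^*)+t\langle\nabla\ell(w^t),z^t-\beta^*\rangle+L\|\Delta^t\|^2 .$$

Moreover, $\langle\alpha^t,C\beta^*\rangle\le\Omega(\beta^*)$. The projection in Step 2 gives

$$\sum_tt\langle\nabla\ell(w^t)+C^T\alpha^t,z^t-\beta^*\rangle\le\frac\gamma2(R^2-V^2).$$

Combining these inequalities with (11) and $\gamma=2L+K/R$, we obtain

$$a_T\big(f(\widehat\beta)-f(\beta^*)\big)\le LR^2+\frac{KR}2-\frac{KV^2}{2R}+KV+\frac52MR\le LR^2+KR+\frac52MR .$$

Dividing by $a_T$ proves the bound. Each iteration computes only the two new products $C^T\alpha^t$ and $Cz^t$. □
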